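# One Robustness Margin for All Rational Hybrid Rules: Nash Equilibrium Learning Near Regular Counterclockwise Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterclockwise dissipativity (CCW) guarantees that a large population learns Nash equilibria even when its learning rule is unknown. However, a memoryless payoff mechanism is CCW only if it is a potential game, so an arbitrarily small modeling error can void the guarantee. We prove that learning survives such errors for the convex cone of *rational hybrid rules*. These mix imitation with a positive amount of pairwise comparison or of sign- and order-preserving excess payoff revision. The nominal mechanism must have a strictly dissipative analytic storage that satisfies two regularity conditions. Almost every polynomial potential game qualifies, concave or not. There is then a margin, depending only on the nominal mechanism, such that under every perturbation of smaller gain, every rule in the cone converges from every initial state to an exact Nash equilibrium of the perturbed game. The perturbation may be non-potential, dynamic and arbitrarily delayed. For $n$ identical linear parallel links, the worst-case disturbance gain over the cone is exactly $n-1$. For $n\ge4$, we show that the margin can be zero if arbitrary positively correlated rules are admitted.

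## I. Introduction

Population games model many anonymous agents who repeatedly revise their strategies [1]. A learning rule (rule for short) specifies how the agents react to payoffs. A payoff mechanism specifies how the payoffs react to the population state, which is the vector of strategy shares. Following Martins, Certório and Hankins [2], we speak of *evolutionary Nash equilibrium learning* when the population state approaches the Nash equilibria of the mechanism's stationary game.

A coordinator who relies on this property faces two uncertainties. The rule is seldom known, and the payoff mechanism is only approximately known. This paper treats both at once.

### A. Background On Passivity Approaches

The classical convergence results concern potential games [3] and contractive games [4]. The theory of $\delta$-passivity [5] extends the latter to dynamic mechanisms. It does not cover the replicator rule [6], which needs a different passivity notion [7].

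Using Angeli's counterclockwise dissipativity [8], the work in [2] establishes learning under CCW mechanisms for a convex cone of hybrid rules that mix imitative and non-imitative behavior. Later work adds first-order payoff modifications for $\delta$-passive rules [9] and rule-independent Lyapunov functions [10].

**The remaining gap:** By [2, Theorem 1], the memoryless CCW mechanisms are exactly the potential games. With three or more strategies, these have empty interior among games. A slight asymmetry in the externalities can therefore remove the guarantee, and so can a weak delayed externality. Results on near-potential games [11] concern specified dynamics and give approximate equilibria.

### B. Main Objective

We ask whether there is a *single* neighborhood of a CCW mechanism in which *every* rule of a broad hybrid cone learns *exact* Nash equilibria.

This does not follow from a continuity argument. A rule can move agents between two nearly tied strategies arbitrarily faster than between all others. An arbitrarily small payoff error can reverse that flow and make the potential decrease, even far from equilibrium. One must show that such losses cannot accumulate, although the trajectory may have infinite length.

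### C. Contributions And Limitations Of Our Approach

- **C1.** Theorem 1 is a dissipation inequality that tolerates payoff errors. For analytic, strictly dissipative CCW mechanisms with the finiteness property (R1), and sufficiently small errors, every trajectory segment of a given diameter raises the potential by a fixed amount. The constants depend neither on the rational rule nor on the duration or length of the segment.
- **C2.** Theorem 2, our main result, adds the nondegeneracy property (R2) and gives a small-gain margin common to all rational rules. Corollary 1 deduces an open set of games, containing a dense set of potential games, in which all these rules converge.
- **C3.** Proposition 2 shows, for $n\geq 4$, that some restriction of the cone in [2] is necessary. Proposition 3 computes the exact worst-case gain for identical linear parallel links.

The results have the following limitations.

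- **L1.** The general margin is not explicit.
- **L2.** We assume more about the nominal mechanism than [2] does. The perturbation needs neither analyticity nor a state-space model.
- **L3.** As in [2], pure imitation and exact best response lie outside the cone, which contains approximations of both.

### D. Outline of the Paper

Section II describes the model, and §III introduces rational rules. We prove the dissipation inequality in §IV and the learning theorem in §V. Section VI treats parallel links, and §VII concludes.

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector, and $P_E$ is the orthogonal projection onto a subspace $E$. The *asymptotic amplitude* [12] of a bounded signal $z$ is
$$\operatorname{osc}(z):=\lim_{T\to\infty}\ \sup_{s,t\ge T}\|z(t)-z(s)\|.$$
It vanishes exactly when $z$ converges.

## II. Framework and Problem Formulation

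The population state $x$ lies in the unit simplex $\mathbb X\subset\mathbb R^n$, with $n\ge2$. For a set $S$ of strategies, let $\mathbb T_S:=\operatorname{span}\{e_j-e_i: i,j\in S\}$. We write $\mathbb T$ when $S$ contains all strategies. For a payoff vector $p$, put
$$\hat p_j:=p_j-p'x,\qquad \Gamma(x,p):=\max_j\hat p_j\ge0.$$
A game is a Lipschitz map $\mathcal F:\mathbb X\to\mathbb R^n$. Its Nash equilibria form the set $\mathbb{NE}(\mathcal F):=\{x:\Gamma(x,\mathcal F(x))=0\}$.

### A. Learning Rules And Evolutionary Dynamics

A rule is a locally Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$. It induces the dynamics
$$\dot x=\mathcal V(x,p):=\sum_{i,j}x_i\mathcal T_{ij}(x,p)(e_j-e_i).\tag{EDM}$$
The rule is *positively correlated* (PC) if $p'\mathcal V>0$ whenever $\mathcal V\ne0$.

### B. Payoff Mechanism And Solutions

The payoffs are generated by
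$$\dot q=\mathcal G(x,q),\qquad p=\nabla_x\Phi(x,q)+d.\tag{1}$$
Here $d$ is a bounded measurable disturbance, and $d=0$ gives the *nominal mechanism*. The state $q$ lies in a compact, convex, forward invariant set $\mathbb Q\subset\mathbb R^m$. The case $m=0$ is a potential game. We write $\xi=(x,q)$ and $\mathbb K=\mathbb X\times\mathbb Q$. Our statements apply to every absolutely continuous solution of (EDM) and (1).

**Assumption 1.** The function $\Phi$ is real analytic near $\mathbb K$, the map $\mathcal G$ is Lipschitz, and the following hold on $\mathbb K$.

1. For some $\kappa_0\in(0,1]$, we have $\nabla_q\Phi'\mathcal G\ge\kappa_0\|\nabla_q\Phi\|\,\|\mathcal G\|$.
2. For some Lipschitz map $\bar q:\mathbb X\to\mathbb Q$, we have $\nabla_q\Phi=0\Leftrightarrow\mathcal G=0\Leftrightarrow q=\bar q(x)$.

The nominal mechanism is then CCW, with storage $p'x-\Phi$, because
$$\int_0^T\dot p'x\,dt=\big[p'x-\Phi\big]_0^T+\int_0^T\nabla_q\Phi'\mathcal G\,dt$$
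is bounded below. Its stationary game is $\mathcal F(x):=\nabla_x\Phi(x,\bar q(x))$. An *equilibrium* is a point $(x^*,\bar q(x^*))$ with $x^*\in\mathbb{NE}(\mathcal F)$.

**Example 1.** For an analytic $f$, a matrix $A\in\mathbb R^{m\times n}$ and $\lambda>0$, let
$$\Phi=f(x)-\tfrac12\|Ax-q\|^2,\qquad \mathcal G=\lambda(Ax-q),$$
with $\mathbb Q$ a large ball. This is [2, Example 6] for the game $\nabla f$, up to a change of state and an exponentially vanishing term that can be placed in $d$.

**Definition 1 [Perturbation].** A *perturbation of gain $\gamma$* with stationary game $\mathcal D$ is a causal map $x\mapsto d$ such that, for every Lipschitz trajectory $x$,
$$\limsup_{t\to\infty}\|d(t)\|\le\gamma,\qquad \operatorname{osc}(d)\le\gamma\operatorname{osc}(x),$$
and $d(t)\to\mathcal D(\bar x)$ whenever $x(t)\to\bar x$.

**Example 2.** Let $h$ be any game whose supremum norm and Lipschitz constant are at most $\gamma$. Fix an initial history in $\mathbb X$. Then $d(t)=h(x(t-\tau(t)))$ has gain $\gamma$ for every measurable delay with $t-\tau(t)\to\infty$. The same holds for $d(t)=\int_{[0,\infty)}\mu(ds)\,h(x(t-s))$ when the matrix measure $\mu$ has total variation at most one. Gains add under sums.

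### C. Regular Mechanisms

The *blocks* are the lines spanned by the vectors $(e_j-e_i,0)$, together with the subspace $\{0\}\times\mathbb R^m$. A *flat* is a sum of blocks. There are finitely many flats.

**Definition 2 [Regularity].** The nominal mechanism is *regular* if the following hold.

- **(R1)** For every flat $E$ and every $\xi_0\in\mathbb K$, only finitely many $\xi\in\mathbb K\cap(\xi_0+E)$ satisfy $P_E\nabla\Phi(\xi)=0$.
- **(R2)** At each equilibrium, the Hessian of $\Phi$ is nondegenerate on every flat, and unused strategies earn strictly less than used ones.

For a game, (R1) has a simple meaning. Partition the strategies into groups and fix the mass of each group. Then only finitely many states equalize the payoffs within every group.

If the Hessian is negative definite on $\mathbb T\times\mathbb R^m$ throughout $\mathbb K$, only the condition on unused strategies needs checking. Concavity is not required, as the next result shows.

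**Proposition 1.** Fix $A$, $\lambda$ and $k\ge2$ in Example 1, allowing $m=0$. The mechanism is regular for almost every polynomial $f$ of degree at most $k$.

**Proof of Proposition 1.** Each flat is $E\times\{0\}$ or $E\times\mathbb R^m$, with $E\subset\mathbb T$. Fixing or eliminating $q$ reduces the conditions to ones on translates of $E$ for two functions: $f-\frac12\|Ax\|^2$ plus a linear term, and $f$ itself.

If $k=2$, their constant Hessians are almost always nondegenerate on every $E$, which gives (R1). If $k\ge3$, they have the same leading form. Outside a proper algebraic set of coefficients, this form has no nonzero critical point on the complexification of $E$. Indeed, this is the nonvanishing of a resultant, and it holds for the sum of the $k$-th powers of coordinates on $E$. The complex critical set on each translate of $E$ then has no points at infinity, so it is finite.

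For (R2), write $f=f_0+\frac s2\|x\|^2+b'x$ and fix a support $S$. For each $x$ in the corresponding face, only finitely many $s$ make one of the Hessians degenerate on some $E$. These pairs $(x,s)$ form a null set. So does their image in $\mathbb T_S\times\mathbb R$ under the smooth map
$$(x,s)\mapsto\big(-P_{\mathbb T_S}(\nabla f_0(x)+sx),\,s\big).$$
Thus, for almost every $(b,s)$, all critical points of $f$ on the face satisfy the Hessian conditions. These points are isolated and do not depend on $b_j$ for $j\notin S$. Almost every such $b_j$ therefore avoids a tie with the used strategies. Fubini's theorem completes the proof. $\square$

## III. Positive Correlation And Rational Hybrid Rules

### A. The Cone Of Rational Rules

**Definition 3.** A *rational hybrid rule* (rational rule for short) has the form
$$\mathcal T=\alpha^{\rm I}\mathcal T^{\rm I}+\alpha^{\rm CO}\mathcal T^{\rm CO}+\alpha^{\rm EP}\mathcal T^{\rm EP}+\tilde\alpha\tilde{\mathcal T},\qquad \alpha^{\rm CO}+\alpha^{\rm EP}>0,$$
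with nonnegative weights and the following component rules.

- *Imitation:* $\mathcal T^{\rm I}_{ij}=x_j\psi_{ij}(x,p)$, where $p_j\ge p_i$ implies $\psi_{kj}-\psi_{jk}\ge\psi_{ki}-\psi_{ik}$ for all $k$.
- *Comparison:* $\mathcal T^{\rm CO}_{ij}=\phi_{ij}(p)$, which is positive exactly when $p_j>p_i$.
- *Excess payoff:* $\mathcal T^{\rm EP}_{ij}=\varphi_j(\hat p)$, which is positive exactly when $\hat p_j>0$, and $\varphi_j\ge\varphi_i$ whenever $p_j>p_i$.
- *Remainder:* $x_i\tilde{\mathcal T}_{ij}>x_j\tilde{\mathcal T}_{ji}$ implies $p_j>p_i$.

Only the last two items are narrower than in [2]. The last is the Tellegen sign condition of [2, Remark 2], which replaces (PC). The cone contains Smith's rule $[p_j-p_i]_+$, the Brown–von Neumann–Nash rule $[\hat p_j]_+$, the approximate best response rule of [2, Example 3], and all four hybrids of [2, Example 5]. No bound is imposed on the weights, the Lipschitz constants or the ratios of switching rates.

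**Lemma 1.** For every rational rule,
$$\mathcal V=\sum_{i,j}a_{ij}(e_j-e_i)+u,\qquad u=\sum_j\rho_j(e_j-x),\tag{2}$$
with nonnegative, Borel, locally bounded coefficients. With $\rho:=\sum_j\rho_j$, they satisfy
$$a_{ij}>0\Rightarrow p_j\ge p_i,\qquad \rho_j>0\Rightarrow\hat p_j>0,\qquad p'u\ge\rho\,\Gamma/n.\tag{3}$$
Moreover, $a_{ij}\ge\alpha^{\rm CO}x_i\phi_{ij}$ and $\rho_j=\alpha^{\rm EP}\varphi_j$. In particular, $\|u\|\le\sqrt2\rho$, and $p'\mathcal V>0$ whenever $\Gamma>0$.

**Proof of Lemma 1.** The comparison flows and the net flows of $\tilde{\mathcal T}$ already have the required form.

The imitative field has entries $x_i\lambda_i$, where $\lambda_i=\sum_kx_k(\psi_{ki}-\psi_{ik})$ is nondecreasing in the payoff rank. Relabel so that $p_1\ge\dots\ge p_n$. The entries sum to zero, and positive entries precede negative ones. Their partial sums $s_l$ are therefore nonnegative, and the field equals $\sum_{l<n}s_l(e_l-e_{l+1})$.

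The excess payoff field is $u$. Some best strategy has the largest $\rho_j$, so $p'u=\sum_j\rho_j\hat p_j\ge\rho\Gamma/n$. $\square$

### B. Positive Correlation Alone Leaves No Margin

**Proposition 2.** Let $n\ge4$ and $p=b+\mu*x$, where $\mu$ is a finite matrix measure on $[0,\infty)$ with total mass $A$. Suppose that $P_{\mathbb T}A$ is invertible on $\mathbb T$ and that $Ax+b$ has an interior Nash equilibrium. Suppose also that some $\mathbb T$-valued sinusoid $y$ gives $(\mu*y)'\dot y$ a mean $c>0$. Then there are $\theta>0$ and a Lipschitz (PC) rule $\tilde{\mathcal T}$ such that the closed loop with $\theta\mathcal T^{\rm Smith}+\tilde{\mathcal T}$ has a periodic solution that avoids the Nash equilibria.

The last hypothesis says that the negative imaginary condition fails on $\mathbb T$. It holds for $p=-x+\gamma Jx$ whenever $\gamma\ne0$ and $J$ is a nonzero skew-symmetric matrix with $J\mathbf 1=0$. Thus the game $-x$ has no margin for the full cone of [2].

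Cycles of excess payoff rules in contractive games were found in [4]. The construction below uses Carathéodory's accessibility idea [13].

**Proof of Proposition 2.** Perturb $y$, if necessary, so that it traces a nondegenerate ellipse. Since $\dim\mathbb T\ge3$, there is a small nonzero $z\in\mathbb T$ orthogonal to its plane. Choose an interior $x_0$ with $P_{\mathbb T}(Ax_0+b)=z$. Let $\sigma$ be a periodic solution of $\|z\|^2\dot\sigma=c-(\mu*y)'\dot y$, and put
$$x(t)=x_0+\epsilon y(t)+\epsilon^2\sigma(t)z .$$
For small $\epsilon>0$, this is an embedded interior closed curve that avoids the equilibria. Along it, $p'\dot x=\epsilon^2c+O(\epsilon^3)>0$.

For small $\theta$, the vector $U=\dot x-\theta\mathcal V^{\rm Smith}(x,p)$ also satisfies $p'U>0$. Extend $U$ to a Lipschitz $\mathbb T$-valued function of $(x,p)$. Take a Lipschitz cutoff $\chi\ge0$ that equals one on the curve $(x(t),p(t))$ and has compact support where $x$ is interior and $p'U>0$. For large $\beta$, the formula $\tilde{\mathcal T}_{ij}=\chi\cdot(U_j+\beta x_j)$ defines a nonnegative rule with vector field $\chi U$. This rule satisfies (PC) and produces the stated solution. $\square$

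## IV. Counterclockwise Dissipation With Payoff Errors

Call an absolutely continuous curve $\xi:[t_0,t_1]\to\mathbb K$ *$\epsilon$-admissible* if $\dot q=\mathcal G(\xi)$ and $\dot x$ has the form (2)–(3), with nonnegative integrable coefficients, for some measurable $p$ with $\|p-\nabla_x\Phi(\xi)\|\le\epsilon$. By Lemma 1, this includes every solution segment of every rational rule on which $\|d\|\le\epsilon$. The diameter of a curve is that of its image.

> **Theorem 1.** Suppose that Assumption 1 and (R1) hold. For every $\delta>0$ there is $c>0$ such that every $c$-admissible curve of diameter at least $\delta$ satisfies
> $$\Phi(\xi(t_1))-\Phi(\xi(t_0))\ge c.$$

The proof removes one block at a time. Motion in a block that is clearly profitable becomes an external drift, and its profit pays for the small losses that the drift causes in the other blocks.

Related inductions over finitely many directions underlie the perceptron cycling theorem [14] and Meshulam's theorem [15], which concern a concave quadratic potential. Our treatment of near-critical values follows ideas of Yomdin [16] and Kurdyka [17].

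### A. Paths With Drift

In §IV-A and §IV-B, $\mathbb K$ is any compact convex set and $\Phi$ is any function analytic near it. Choose $r_0>0$ so that the closed $2r_0$-neighborhood of $\mathbb K$ lies in the domain of $\Phi$. On this neighborhood, let $M$ bound $\|\nabla\Phi\|$ and let $L\ge1$ be a Lipschitz constant of $\nabla\Phi$.

A *path* is an absolutely continuous curve $\xi:[t_0,t_1]\to\mathbb K$ together with integrable $v,w,\omega$ such that $\dot\xi=v+w$ and $\|w\|\le\omega$. Its *work*, *drift* and *size* are
$$W=\int\nabla\Phi(\xi)'v\,dt,\qquad D=\int\omega\,dt,\qquad \text{size}=\operatorname{diam}\xi+D.$$
We write $W(s,t)$ for the work on $[s,t]$. The identity
$$W=\Phi(\xi(t_1))-\Phi(\xi(t_0))-\int\nabla\Phi(\xi)'w\,dt\tag{4}$$
gives $|W|\le M\cdot\text{size}$.

A *family* consists of sets $\mathscr P_\epsilon$ of paths, increasing in $\epsilon>0$ and closed under restriction to subintervals. It is *coercive* if, for all $\eta,\delta>0$, there is $c>0$ such that
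$$W+\eta D\ge c\quad\text{for every path in }\mathscr P_c\text{ of size at least }\delta.$$
We use three elementary facts.

**(F1)** In a coercive family, given $\eta,\sigma>0$, all paths in $\mathscr P_\epsilon$ satisfy $W+\eta D\ge-\sigma$ when $\epsilon$ is small. For paths of small size, this follows from (4).

**(F2)** Finite unions of coercive families are coercive. Also, a family is coercive if, for some $\ell>0$, its paths of diameter at most $\ell$ form a coercive family. To see this, put $\delta'=\min(\delta,\ell)$. Cut a path into consecutive pieces of size $\delta'/2$, join the remainder to the last piece, and add the inequalities.

**(F3)** Suppose that $v=v^\circ+u$ with $\nabla\Phi'u\ge\beta\|u\|$ and $\beta>0$. To *absorb* $u$ is to replace $(v,w,\omega)$ by $(v^\circ,w+u,\omega+\|u\|)$. The size does not decrease, and the new work and drift satisfy
$$W+\eta D\ge W^\circ+\min(\eta,\beta)D^\circ .$$
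Hence $\mathscr P$ is coercive if, for all small $\epsilon$, absorption with a fixed $\beta$ maps $\mathscr P_\epsilon$ into $\mathscr P'_{2\epsilon}$ for a coercive family $\mathscr P'$.

**Lemma 2.** A family is coercive if there is a continuous $R:\mathbb K\to[0,\infty)$ with the following properties.

- **(a)** For each $g>0$, the paths that stay in $\{R\ge g\}$ form a coercive family.
- **(b)** For each $r>0$ there is $g>0$ such that no path in $\mathscr P_g$ with $D\le g$ and diameter at least $r$ stays in $\{R\le g\}$.
- **(c)** There are constants $N,C$ for which the following holds whenever $0<g\le r\le r_0$. On each path in $\mathscr P_g$ with $D\le g$ and diameter at most $r$, the times at which $R\le g$ fall into at most $N$ classes, and $W(s,t)\ge-Crg$ for $s<t$ in the same class.

**Proof of Lemma 2.** *Step 1: small loss.* Put $C'=NC+N+2$, and fix $g\le r\le r_0$. We claim that, for small $\epsilon$, paths in $\mathscr P_\epsilon$ satisfy
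$$D\le g,\ \ \operatorname{diam}\xi\le r\quad\Longrightarrow\quad W\ge-C'rg.\tag{5}$$
By continuity we may take the classes in (c) closed. Starting from $t_0$, advance to the infimum of the later times with $R\le g$. Choose a class whose later times have this infimum, jump to the last time of that class, and repeat.

No class is used twice. The path thus splits into at most $N$ pieces with both endpoints in one class, and at most $N+1$ pieces in $\{R\ge g\}$. The former have total work at least $-NCrg$. By (a) and (F1), with $\eta=r$ and $\sigma=rg$, the latter have total work at least $-(N+2)rg$. This proves (5).

*Step 2: definite gain.* We claim that for each $r\le r_0$ there is $c_r>0$ such that paths in $\mathscr P_{c_r}$ satisfy
$$D\le c_r,\ \ \operatorname{diam}\xi=r\quad\Longrightarrow\quad W\ge c_r.\tag{6}$$
Let $g_1$ be given by (b). If the tolerance and drift are at most $g_1$, the path visits $\{R>g_1\}$. By uniform continuity of $R$, it has a subpath in $\{R\ge g_1/2\}$ whose diameter exceeds a positive constant depending only on $r$. By (a), for small tolerance, $W+D\ge c_1>0$ on this subpath.

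Choose $g\le\min(r,g_1)$ with $g+2C'rg\le c_1/2$. If $D\le g$ and the tolerance is small, (5) applies to the two remaining pieces. The total work is then at least $c_1/2$, which proves (6).

*Step 3: summation.* Given $\eta$ and $\delta$, choose
$$r\le\min\{r_0,\delta/3,\eta/(4C')\},\qquad g\le\min\{r,c_r,c_r/\eta\}.$$
Take $\epsilon$ small enough for (5) and (6). Cut a path in $\mathscr P_\epsilon$ into consecutive windows, closing a window when its drift reaches $g$ or its diameter reaches $r$. By absolute continuity there are finitely many windows.

Each closed window has $W+\eta D\ge3\eta g/4$, by (5) or (6). The final remainder has $W+\eta D\ge-\eta g/4$. A path of size at least $\delta$ contains a closed window, so it has $W+\eta D\ge\eta g/2$. Take $c=\min(\epsilon,\eta g/2)$. $\square$

To verify (c), we use a standard consequence of the o-minimality of the real field with restricted analytic functions [18].

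**(T)** *Let sets $Z_\lambda$ and functions $\Psi_\lambda:Z_\lambda\to\mathbb R$ be definable in that structure, jointly in a finite-dimensional parameter $\lambda$. There is $N$ such that each $Z_\lambda$ contains at most $N$ points or $C^1$ arcs with monotone coordinates whose images under $\Psi_\lambda$ cover $\Psi_\lambda(Z_\lambda)$.*

Indeed, definable choice provides a right inverse of $\Psi_\lambda$ that is definable jointly in $\lambda$. The $C^1$ monotonicity theorem and uniform finiteness split its one-dimensional domain into boundedly many points and intervals on which it is $C^1$ with monotone coordinates. The sets and functions used below are definable, since they are built from polynomials, maxima and minima, and the restrictions of $\Phi$ and $\nabla\Phi$ to a compact semialgebraic neighborhood.

### B. Finitely Many Blocks

Fix $\kappa\in(0,1]$. A vector $v$ in a subspace $U$ is *$\epsilon$-acute to $z$* if
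$$z'v\ge(\kappa\|P_Uz\|-\epsilon)\|v\|.\tag{7}$$
Changing $P_Uz$ by at most $\epsilon'$ in norm increases the tolerance by at most $2\epsilon'$. If $U$ is a line, $z'v\ge0$ implies (7) with $\epsilon=0$.

**Lemma 3.** Let $(U_k)_{k\in I}$ be finitely many subspaces, and suppose that (R1) holds for every sum of some of them. Let $\mathscr P^I_\epsilon$ consist of the paths with $v=\sum_{k\in I}v_k$, where each $v_k\in U_k$ is integrable and $\epsilon$-acute to $\nabla\Phi(\xi)$. Then $\mathscr P^I$ is coercive.

**Proof of Lemma 3.** We use induction on $|I|$. If $I$ is empty, then $W=0$ and $D\ge\text{size}/2$. Otherwise let $E=\sum_kU_k$, and apply Lemma 2 with $R=\|P_E\nabla\Phi\|$.

(a) There is $\beta>0$ such that $\max_k\|P_{U_k}z\|\ge\beta\|P_Ez\|$ for all $z$. On a path in $\{R\ge g\}$ of diameter at most $\beta g/(2L)$, some fixed $k$ therefore has $\|P_{U_k}\nabla\Phi\|\ge\beta g/2$ throughout. For small $\epsilon$, this gives $\nabla\Phi'v_k\ge(\kappa\beta g/4)\|v_k\|$. Absorbing $v_k$ produces a path in $\mathscr P_\epsilon^{I\setminus\{k\}}$. Now use the induction hypothesis, (F2) and (F3).

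(b) Suppose that (b) fails for a sequence $g\to0$. Along a subsequence, the images of the paths converge in Hausdorff distance to a connected set of diameter at least $r$. This set lies in $\{R=0\}$. Since the drifts tend to zero, it also lies in one translate of $E$. This contradicts (R1).

(c) Put $\xi_0=\xi(t_0)$ and $y(t)=\xi(t)-\int_{t_0}^tw$. Then $y\in\xi_0+E$, $\|y-\xi\|\le g$ and $\|y-\xi_0\|\le2r$. Both $\Phi(\xi(t))-\Phi(y(t))$ and $\int_{t_0}^t\nabla\Phi(\xi)'w$ are within $2Lrg$ of $\nabla\Phi(\xi_0)'\int_{t_0}^tw$. By (4),
$$\big|W(s,t)-\Phi(y(t))+\Phi(y(s))\big|\le8Lrg.\tag{8}$$
When $R(\xi(t))\le g$, the point $y(t)$ belongs to
$$Z=\{y\in\xi_0+E:\ \|y-\xi_0\|\le2r,\ R(y)\le(1+L)g\}.$$
Apply (T) to $\Phi$ on $Z$, with parameter $(\xi_0,r,g)$. Each arc has length $O(r)$ and is tangent to $E$, so $\Phi$ varies by $O(rg)$ along it. Classify the times according to a point or arc whose image contains $\Phi(y(t))$. Then (8) gives (c). $\square$

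### C. Proof of Theorem 1

Take $\kappa=\kappa_0$. On an $\epsilon$-admissible curve, the pairwise flows in (2) are $2\epsilon$-acute to $\nabla\Phi$ in their lines, and $(0,\dot q)$ is $0$-acute in its block. It remains to handle the term $u$, whose directions $e_j-x$ are not fixed.

We regard admissible curves as paths in two ways.

- In the family $\mathscr A$, we set $v=(\dot x,0)$, $w=(0,\dot q)$ and $\omega=\|\dot q\|$.
- In the family $\mathscr B$, we set $v=\dot\xi$, with no drift.

The theorem says that $\mathscr B$ is coercive. Define
$$b_i(\xi)=\max_j\partial_{x_j}\Phi(\xi)-\partial_{x_i}\Phi(\xi),$$
$$R_{\mathscr A}=\max_i\min(x_i,b_i),\qquad R_{\mathscr B}=\max(R_{\mathscr A},\|\nabla_q\Phi\|).$$
These functions are $2L$-Lipschitz. We apply Lemma 2 first to $\mathscr A$ and then to $\mathscr B$.

(a) If $R_{\mathscr A}\ge g$, then $\Gamma(x,\nabla_x\Phi)=\sum_ix_ib_i\ge g^2$. For small $\epsilon$, (3) gives
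$$\nabla_x\Phi'u\ge\Big(\frac{g^2-2\epsilon}{\sqrt2\,n}-\epsilon\Big)\|u\|.$$
Absorbing $(u,0)$ and applying Lemma 3 to the lines proves (a) for $\mathscr A$.

On a path of small diameter in $\{R_{\mathscr B}\ge g\}$, either $R_{\mathscr A}\ge g/2$ throughout or $\|\nabla_q\Phi\|\ge g/2$ throughout. In the first case, absorb $(u,0)$ and apply Lemma 3 to all the blocks. In the second, absorb $(0,\dot q)$ to obtain a path of $\mathscr A$. With (F2), this proves (a) for $\mathscr B$ once $\mathscr A$ is known to be coercive.

(b) A zero of $R_{\mathscr A}$ with support $S$ is a critical point of $\Phi$ along $\mathbb T_S\times\{0\}$. By (R1), there are finitely many such zeros for each fixed $q$. Similarly, the flats $\mathbb T_S\times\mathbb R^m$ show that $R_{\mathscr B}$ has finitely many zeros; these are the equilibria. The Hausdorff limit argument of Lemma 3 therefore applies to both families.

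(c) Consider a path as in Lemma 2(c), and write $R$ for the corresponding function. Define $\xi_0$ and $y$ as before, so that (8) holds. In both families, the $x$-component of $y(t)$ is $x(t)$.

We may assume that $R\le g$ at some time. At that time $\sum_ix_ib_i=O(g)$, so $\Gamma(x,p)=O(r)$ along the whole path. Write $u=\sum_{i,j}x_i\rho_j(e_j-e_i)$, and note that $\rho_j>0$ implies $p_j\ge p_i-\Gamma$. It follows that $\dot x$ is a nonnegative combination of vectors $e_j-e_i$ with
$$b_j(\xi_0)\le b_i(\xi_0)+C_1r.\tag{9}$$
Here $C_1$ is independent of the path, and we may take $C_1\ge1+6L$.

Sort the numbers $b_i(\xi_0)$, and split them into clusters at every gap larger than $C_1r$. Let $\bar b_i$ be the smallest number in the cluster of $i$, and put $g'=(1+2L)g$. Then:

1. The function $\bar b'x(t)$ is nonincreasing, by (9).
2. If $\|y-\xi_0\|\le2r$, then $|\bar b_i-b_i(y)|=O(r)$.
3. If also $b_i(y)\le g'$, then $b_i(\xi_0)\le C_1r$, and so $\bar b_i=0$.

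Let $\Psi=\Phi+\bar b'x$. Let $Z$ consist of the points $y=(x,q)$ with $x\in\mathbb X$, $\|y-\xi_0\|\le2r$ and $R(y)\le g'$. For $\mathscr A$, also require $q=q(t_0)$. Whenever $R(\xi(t))\le g$, we have $y(t)\in Z$.

Apply (T) to $\Psi$ on $Z$, including $\bar b$ among the parameters. Along each arc, $\sum_idx_i=0$, so
$$d\Psi=\sum_i(\bar b_i-b_i)\,dx_i+\nabla_q\Phi'dq.$$
On the part of the arc where $x_i\le g'$, the monotone coordinate $x_i$ varies by at most $g'$, and its coefficient is $O(r)$. On the rest of the arc, $b_i\le g'$ and $\bar b_i=0$, while $x_i$ varies by at most $4r$. The last term vanishes for $\mathscr A$ and contributes $O(rg')$ for $\mathscr B$. Hence $\Psi$ varies by $O(rg)$ on each arc.

Classify the times according to $\Psi(y(t))$, as before. For $s<t$ in one class, property 1 gives
$$\Phi(y(t))-\Phi(y(s))\ge\Psi(y(t))-\Psi(y(s))\ge-O(rg).$$
Together with (8), this proves (c). $\square$

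**Remark 1.** Theorem 1 also applies to finite populations. Let $m=0$, and let agents switch one at a time to strategies they perceive as no worse. Each agent may perceive a different payoff vector within $c/2$ of $\nabla\Phi(x)$. For all sufficiently large populations, the polygonal interpolation of the state is $c$-admissible. Every cycle of such switches therefore has diameter less than $\delta$, and the tolerated error does not shrink as the population grows.

## V. Robust Evolutionary Nash Equilibrium Learning

### A. Main Theorem

> **Theorem 2.** Suppose that the nominal mechanism satisfies Assumption 1 and is regular. The following statements hold for all rational rules and all initial states, with constants that depend on neither.
>
> **(i)** For each $\delta>0$ there is $\epsilon>0$ such that $\limsup_t\|d(t)\|\le\epsilon$ implies $\limsup_t\|\xi(t)-\xi^*\|\le\delta$ for some equilibrium $\xi^*$.
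>
> **(ii)** There are $\epsilon_*,\Lambda>0$ such that $\limsup_t\|d(t)\|\le\epsilon_*$ implies $\operatorname{osc}(\xi)\le\Lambda\operatorname{osc}(d)$.
>
> **(iii)** There is $\gamma_*>0$ such that, under every perturbation of gain at most $\gamma_*$ with stationary game $\mathcal D$, the population state converges to a single point of $\mathbb{NE}(\mathcal F+\mathcal D)$.

**Proof of Theorem 2.** *Part (i).* Given $\delta'>0$, Theorem 1 shows that $\operatorname{osc}(\xi)\le\delta'$ when $\epsilon$ is small. Otherwise a tail of the solution would split into infinitely many consecutive pieces of diameter at least $\delta'$, and $\Phi$ would be unbounded.

Next, every nonequilibrium point $\xi_0=(x_0,q_0)$ has a radius $\ell>0$, independent of the rule, such that no solution with $\|d\|\le\ell$ stays forever within $\ell$ of $\xi_0$. If $\nabla_q\Phi(\xi_0)\ne0$, this holds because $\nabla_q\Phi(\xi_0)'\dot q$ has a positive lower bound near $\xi_0$.

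Otherwise $p^0:=\nabla_x\Phi(\xi_0)$ satisfies $\Gamma(x_0,p^0)>0$. On a small compact neighborhood of $(x_0,p^0)$, chosen independently of the rule, the following hold:

- $p_j\ge p_i$ implies $p^0_j\ge p^0_i$;
- some fixed pair has $x_i>0$, $p_j>p_i$ and $p_j^0>p_i^0$;
- $(p^0)'u\ge\rho\,\Gamma(x_0,p^0)/(2n)$, by (3).

By Lemma 1, the continuous function $(p^0)'\mathcal V$ is positive on this neighborhood. For each rule it has a positive minimum there, so the solution cannot remain in it.

Cover the points at distance at least $\delta/2$ from all equilibria by finitely many of the corresponding balls of radius $\ell/2$. Choose $\delta'$ smaller than $\delta/2$ and than all these radii, and then choose $\epsilon$ small. No limit point of the solution can lie in one of these balls. Since $\operatorname{osc}(\xi)\le\delta'$, (i) follows.

*Part (ii), Step 1: local decomposition.* Let $\xi^*$ be an equilibrium with support $S$. Suppose that a tail of the solution is close to $\xi^*$ and that $d$ is small. By (R2), the following then hold, with thresholds independent of the rule. The shares in $S$ exceed a fixed $\beta>0$. Every strategy outside $S$ earns less than the average and less than every strategy in $S$.

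The mass $\nu=\sum_{i\notin S}x_i$ satisfies
$$\dot\nu\le-\alpha^{\rm CO}\sum_{i\notin S,\,j\in S}x_i\phi_{ij}-\rho\nu .$$
The right side is continuous in $(x,p)$ and negative for $\nu>0$. By compactness, $\nu\to0$.

The vector $u$ is the sum of pairwise flows toward higher payoffs and
$$u_S=\sum_{i,j\in S}x_i\rho_j(e_j-e_i)\in\mathbb T_S,\qquad\|u_S\|\le\sqrt2\rho.$$
Also $\Gamma\ge\beta\|P_{\mathbb T_S}p\|/\sqrt n$. With $\kappa=\min\{\kappa_0,\beta/(\sqrt2n^{3/2})\}$, (3) gives
$$p'u_S\ge\sqrt2\rho\,\big(\kappa\|P_{\mathbb T_S}p\|-C\nu\big)$$
for a constant $C$. If the bracket is nonnegative, $u_S$ is $C\nu$-acute to $p$. Otherwise $\|P_{\mathbb T_S}p\|\le C\nu/\kappa$, and Cauchy–Schwarz shows that $u_S$ is $(2C\nu/\kappa)$-acute.

Thus $\dot\xi=\sum_lv_l$ with $v_l\in U_l$, where the $U_l$ are the blocks and $\mathbb T_S\times\{0\}$. Each $v_l$ is acute to
$$z(t):=\nabla\Phi(\xi(t))+(d(t),0)$$
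with a tolerance that tends to zero as $t\to\infty$.

*Part (ii), Step 2: rescaling.* Suppose that (ii) fails. For each integer $k\ge1$ there are then a rational rule and a solution with
$$\limsup_t\|d^k(t)\|\le1/k,\qquad r_k:=\operatorname{osc}(\xi^k)>k\operatorname{osc}(d^k).$$
By (i), $r_k\to0$. Since there are finitely many equilibria, along a subsequence the limit sets converge to one equilibrium $\xi^*$, and Step 1 applies.

Choose limit points $\bar\xi_k$ of $\xi^k$ and $\bar d_k$ of $d^k$. Put $z_k=\nabla\Phi(\bar\xi_k)+(\bar d_k,0)$ and $H=\nabla^2\Phi(\xi^*)$. On a sufficiently late tail of the $k$-th solution, $\|\xi^k-\bar\xi_k\|\le2r_k$, and both $\|d^k-\bar d_k\|$ and the tolerance of Step 1 are at most $r_k/k$. Uniformly on these tails,
$$z(t)=z_k+H(\xi^k(t)-\bar\xi_k)+o(r_k)\quad\text{as }k\to\infty.\tag{10}$$

Pass to a subsequence on which each ratio $\|P_{U_l}z_k\|/r_k$ either stays bounded or tends to infinity. Let $I$ index the bounded ratios, and let $E=\sum_{l\in I}U_l$. Then $P_Ez_k/r_k$ is bounded, and we may assume that it converges to a vector $b$.

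The vector $h_k=z_k-P_Ez_k$ is orthogonal to $v_l$ for $l\in I$. For $l\notin I$ and large $k$, (7) and (10) give
$$h_k'v_l\ge\big(\kappa\|P_{U_l}z_k\|-O(r_k)\big)\|v_l\|\ge r_k\|v_l\|.$$
Since $h_k'\xi^k$ is bounded in time, $\sum_{l\notin I}\|v_l\|$ is integrable on the tail.

Consider the path $\zeta=(\xi^k-\bar\xi_k)/r_k$ in the closed ball of radius two, treating the components $l\notin I$ as drift. Let
$$\Phi_0(\zeta)=b'\zeta+\tfrac12\zeta'H\zeta .$$
For $l\in I$, (10) gives $P_{U_l}z/r_k=P_{U_l}\nabla\Phi_0(\zeta)+o(1)$. The segments of $\zeta$ therefore belong to $\mathscr P^I_{o(1)}$ for $\Phi_0$. Every sum of the $U_l$ is a flat, so by (R2), $\Phi_0$ has exactly one critical point on each translate of it. Hence Lemma 3 applies.

There are arbitrarily late intervals on which $\zeta$ has diameter at least $1/2$ and both endpoints within $1/k$ of zero. Choose one on which also $D\le1/k$. By (4), $W+D\to0$ as $k\to\infty$. This contradicts coercivity and proves (ii).

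*Part (iii).* We close the loop by Sontag's small-gain argument for asymptotic amplitudes [12]. Let $\gamma_*=\min\{\epsilon_*,1/(2\Lambda)\}$. Then
$$\operatorname{osc}(\xi)\le\Lambda\operatorname{osc}(d)\le\Lambda\gamma_*\operatorname{osc}(x)\le\tfrac12\operatorname{osc}(\xi).$$
Thus $\xi$ converges to some $(x^\infty,q^\infty)$, and $d\to\mathcal D(x^\infty)$. By continuity, $\mathcal G$ and $\mathcal V$ converge along the solution. Their limits must be zero because $\xi$ is bounded. Hence $q^\infty=\bar q(x^\infty)$, and $p$ converges to $p^\infty=(\mathcal F+\mathcal D)(x^\infty)$. Finally, $\mathcal V(x^\infty,p^\infty)=0$ and Lemma 1 give $\Gamma(x^\infty,p^\infty)=0$. $\square$

> **Corollary 1.** There is a set of games, open in the Lipschitz norm, in each of which every rational rule converges to a Nash equilibrium from every initial state. This set contains an open and dense subset of the potential games $\nabla f$ with $f$ of class $C^2$ near $\mathbb X$.

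**Proof of Corollary 1.** Around each regular polynomial potential game, take the open ball whose radius is its margin $\gamma_*$. Theorem 2(iii) and Example 2 apply throughout the union of these balls. Density follows from polynomial approximation in $C^2$ and Proposition 1. $\square$

### B. Comparing With Other Approaches

The results in [2] and [10] allow more rules and less regularity, but they require the actual mechanism to be CCW. For (1), the Lyapunov function of [10] is a constant minus $\Phi$, and it need not be monotone when $d\ne0$. Theorem 1 replaces monotonicity by an inequality over segments. Proposition 2 shows that no argument based only on (PC) and Nash stationarity could yield Theorem 2.

Methods based on $\delta$-passivity [5], [9] allow large departures from potential structure. They require a $\delta$-passive rule, and even for comparison rules with strategy-dependent revision rates, the criterion in [19] restricts the rates. Theorem 2 allows only small departures. It admits arbitrary comparison rules, arbitrarily dominant imitation, and nonconcave potentials with several equilibria.

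For general finite games, [11, Theorem 4.1] bounds the limiting equilibrium error of better response by the distance to a potential game times the number of strategy profiles. In the narrower population setting, Remark 1 gives a tolerance independent of the number of agents, and Theorem 2 gives exact convergence of the mean dynamics.

## VI. Example: The Exact Gain For Parallel Links

The simulations in [2] use the stationary game $\mathcal F_i(x)=1-x_i$, which models identical parallel links. For this game, the worst-case response to disturbances can be computed. Let $x^*=\mathbf 1/n$.

**Proposition 3.** Let $p=\beta\mathbf 1-x+d$, with $\beta$ constant and $d$ bounded. Every rational rule satisfies
$$\limsup_t\|x(t)-x^*\|_\infty\le(n-1)\limsup_t\|d(t)\|_\infty .$$
No smaller constant is valid, even for comparison rules alone.

**Proof of Proposition 3.** Fix $\epsilon>\epsilon'>2\limsup_t\|d\|_\infty$, and consider a tail on which $2\|d\|_\infty\le\epsilon'$. Define
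$$Y(x)=\max_{B\subset\{1,\dots,n\}}\Big[\sum_{j\in B}x_j-\frac{|B|}n-\frac\epsilon2|B|(n-|B|)\Big]\ge0.$$
Suppose that $Y>0$, and let $B$ be a maximizer, of cardinality $k$. Then $0<k<n$. For $j\in B$ and $i\notin B$, comparison with $B\setminus\{j\}$ and $B\cup\{i\}$ gives
$$x_j-\tfrac1n\ge\tfrac\epsilon2(n-2k+1),\qquad x_i-\tfrac1n\le\tfrac\epsilon2(n-2k-1).$$
Hence $p_i-p_j\ge\epsilon-\epsilon'$. No pairwise flow enters $B$, and a comparison component produces a positive outflow. Order preservation gives $\sum_{j\in B}\rho_j\le k\rho/n$, so an excess payoff component also strictly decreases the mass of $B$.

By compactness, for each $l>0$, the derivative of $Y(x(t))$ is almost everywhere below a negative constant while $Y\ge l$. Therefore $Y\to0$. Singletons and their complements give $\limsup_t\|x-x^*\|_\infty\le(n-1)\epsilon/2$, which proves the bound.

For sharpness, take $\epsilon=n^{-2}$, $0<s<\epsilon/3$, $0<\theta\le1$, and
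$$d_i(t)=\tfrac\epsilon2(-1)^i\sin\Omega t,\qquad \mathcal T_{ij}=\big(\theta+1_{\{j=i-1\}}\big)[p_j-p_i]_+ .$$
Then
$$\frac d{dt}\sum_i i\,x_i=-\sum_{i<n}x_{i+1}[p_i-p_{i+1}]_++O(\theta).\tag{11}$$
Suppose that eventually $\|x-x^*\|_\infty\le(n-1)(\epsilon-3s)/2$. All shares then exceed $1/(2n)$. At the start of each period, some $i$ has $x_i-x_{i+1}\le\epsilon-3s$.

The speed $\|\dot x\|$ is bounded independently of $\theta$ and $\Omega$. For large $\Omega$, this difference therefore stays below $\epsilon-2s$ throughout the period. Consequently $p_i-p_{i+1}\ge s$ during a fixed fraction of the period. For small $\theta$, (11) makes a bounded quantity decrease by a fixed amount in every period, which is impossible. Letting $s\to0$ proves sharpness. $\square$

In the electrical analogy of [2], the extremal rule is a chain of diodes and the disturbance is a two-phase clock. The population then operates as a Dickson charge pump [20] with $n-1$ stages.

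As an application, let $n\ge3$ and consider the delayed cyclic spillover
$$p_i(t)=1-x_i(t)-\gamma\,x_{i+1}(t-\tau_i),$$
with indices modulo $n$. Its stationary game is not potential when $\gamma\ne0$. Apply Proposition 3 with $d_i=-\gamma(x_{i+1}(t-\tau_i)-1/n)$. If $|\gamma|<1/(n-1)$, every rational rule converges to $x^*$ for all delays. With three strategies, this tolerates any spillover smaller than half the direct congestion effect.

## VII. Conclusions

Near a regular, analytic, strictly dissipative CCW mechanism, Nash equilibrium learning does not require exact potential structure or exact dissipativity. One margin serves the entire cone of rational hybrid rules and covers non-potential, dynamic and delayed perturbations. The proof uses the direction of the individual strategy flows, and Proposition 2 shows that aggregate positive correlation alone is insufficient. Computing useful margins for general congestion networks remains open.
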